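# Distinguished By Growth: A Short Proof For Self-Attention Vs. Virtual Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

GPS graph transformers and message-passing GNNs with a virtual node (MPGNN+VNs) are two ways of adding global computation to message passing. Rosenbluth et al. (2024) proved that, when one network has to serve graphs of all sizes, neither model subsumes the other. We give a shorter proof, in which both directions are comparisons of growth rates. For the harder direction we use graphs with $3^k$ vertices, consisting of one small clique and isolated vertices. On these graphs, the output of an MPGNN+VN is eventually zero or has order $k^a3^{bk}$ with integers $a,b$, while a two-layer GPS attains order $k^2e^k$. The separation follows from $1<e<3$. It holds on featureless graphs and also rules out approximation within a constant factor. A few more lines recover the original edgeless example.

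## 1 Introduction

Message passing moves information only along edges, so graph learning architectures often add a global channel. One choice is a virtual node, which aggregates all vertex states and broadcasts the result (Gilmer et al., 2017). Another is self-attention, which the GPS architecture runs in parallel to message passing (Rampášek et al., 2022). It is natural to ask whether either channel can replace the other.

Rosenbluth et al. (2024) answered this question in the uniform setting, where the network may not depend on the size of the graph. Their main theorem says that the two models are incomparable. One direction is a short growth argument: a virtual node can compute $|V|^2$, while the output of a GPS on edgeless graphs is $O(|V|)$. We keep that argument.

Most of their work goes into the converse, which uses a two-parameter family of graphs and takes three steps:

1. Every MLP is decomposed into finitely many affine functions.
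2. A second induction places the output of an MPGNN+VN in a finite set of rational functions, each given by a four-fold sum.
3. Each of these functions is separated from a rational target function, by a case distinction and an iterated limit.

Their target lies between $2|V|$ and $3|V|$, so its order of magnitude is no obstacle for a virtual node, and its exact form has to be examined.

We choose a target for which the order of magnitude is already the obstacle. If attention scores are vertex degrees, and the largest degree is logarithmic in $|V|$, then the exponential inside the softmax produces a *fractional* power of $|V|$. On our graphs a virtual node produces only *integer* powers of $|V|$, up to logarithmic factors. The resulting proof has one parameter and one induction. It does not enumerate affine pieces, bound polynomial degrees, or compare rational functions. It also gives more, since it needs no vertex features and excludes multiplicative approximation.

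Section 2 defines the models. Sections 3.1 and 3.2 give the two directions of the theorem. Section 3.3, which the theorem does not need, treats the original target function. Appendix A contains all proofs.

### 1.1 Related Work

The theorem, the argument of Section 3.1, and the function and attention head of Section 3.3 are due to Rosenbluth et al. (2024).

The closest method is that of Rosenbluth, Tönshoff and Grohe (2023). They describe ReLU GNNs on parameterized graphs, including a one-parameter family of stars, by finitely many polynomials, and deduce inexpressivity results. Polynomial descriptions are also used by Khalife and Basu (2023) and by Grohe and Rosenbluth (2024). Our Lemma 3.3 is a variant of this idea, combined with the classical ordering of power and exponential terms by growth (Hardy, 1910). Attention scores of logarithmic size were used by Chiang and Cholak (2022) to keep single positions influential in long strings. Our contribution is the choice of graphs and target that reduces the separation to a mismatch of exponents.

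Other comparisons of the two models work in different settings. Cai et al. (2023) simulate self-attention with virtual nodes when the network may grow with the graph. Ahvonen et al. (2025) study vertex classification. They show that GPS over the reals cannot count globally in absolute terms, and that the two models coincide over floating-point numbers.

## 2 Preliminaries

We use the models of Rosenbluth et al. (2024). Graphs are finite and undirected, and $N(v)$ is the neighborhood of $v$. A graph is *featured over* $T^p$ if every vertex carries a vector in $T^p$. It is *featureless* if every vertex carries the number $1$. The vertex states $X_v\in\mathbb R^d$ form the rows of a matrix $X$. We write $s_k\sim t_k$ if $s_k/t_k\to1$.

An *MLP* is a composition of real affine maps and coordinatewise applications of $\operatorname{ReLU}(t)=\max(0,t)$. In particular, it is Lipschitz. Each occurrence of $\operatorname{AGG}$ below stands for coordinatewise Sum, Mean or Max, with value $0$ on the empty multiset.

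**Message Passing.** A *message-passing layer* and a *readout* are given by MLPs $U$ and $F$, and compute
$$\operatorname{MP}(X)_v=X_v+U\big(X_v,\operatorname{AGG}_{y\in N(v)}X_y\big),\qquad R(X)=F\big(\operatorname{AGG}_{y\in V}X_y\big).$$

**MPGNN+VN.** Such a network first applies an MLP $P$ to each vertex feature. It then runs finitely many layers
$$X_v\mapsto \operatorname{MP}(X)_v+R(\operatorname{MP}(X)),$$
each with its own MLPs and aggregations. A final readout produces the output.

**GPS.** An *attention head* with matrices $W_Q,W_K,W_V\in\mathbb R^{d\times d_h}$ computes
$$\operatorname{softmax}\big(XW_Q(XW_K)^\top/\sqrt{d_h}\big)\,XW_V,$$
where the softmax acts on rows. A self-attention module $\operatorname{SA}$ concatenates several heads and multiplies the result by a matrix $W_O$. A GPS also starts with an MLP $P$ and ends with a readout. Its layers map $X$ to $Y+\operatorname{FF}(Y)$, where $\operatorname{FF}$ is an MLP applied to each row and
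$$Y=(X+\operatorname{SA}(X))+(X+\operatorname{MP}(X)).$$
As in the original theorem, there are no normalization layers.

The skip connections can be cancelled. For any affine map $A$, the choice $\operatorname{FF}=0$ and $U(x,y)=A(x,y)-3x$ gives the GPS layer
$$X_v\mapsto \operatorname{SA}(X)_v+A\Big(X_v,\sum_{y\in N(v)}X_y\Big).\tag{1}$$

## 3 Uniform Separation of GPS and MPGNN+VNs

**Expressivity.** All networks below output one real number per graph. A model $\mathcal M$ *expresses* a function $f$ on a class of featured graphs, written $\mathcal M\approx f$, if for every $\varepsilon>0$ some network $B\in\mathcal M$ satisfies $|B(G)-f(G)|\le\varepsilon$ on the whole class. We write $\mathcal M\not\geq^{T}\mathcal M'$ if, for some $p$, a function on the graphs featured over $T^p$ is expressed by $\mathcal M'$ and not by $\mathcal M$.

**Goal.** The main theorem of Rosenbluth et al. (2024, Sections 4.2 and 4.3) consists of the two statements
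$$\text{GPS}\not\geq^{[-1,1]}\text{MPGNN+VNs},\qquad\qquad \text{MPGNN+VNs}\not\geq^{\{1,2\}}\text{GPS}.$$
They are special cases of Corollaries 3.2 and 3.6.

### 3.1 GPS Cannot Square The Graph Size

Let $E_n$ be an edgeless graph on $n$ vertices with arbitrary features in $[-1,1]^p$, for a fixed $p$. The features may thus come from any bounded positional encoding.

**Theorem 3.1.** *Every GPS $B$ satisfies $|B(E_n)|=O(n)$. Hence GPS $\not\approx|V|^2$, already on the graphs $E_n$.*

Attention only averages, so the vertex states stay bounded. A network with a virtual node can sum over the vertices twice.

**Corollary 3.2.** *GPS $\not\geq^{T}$ MPGNN+VNs for every $T\subseteq\mathbb R$ containing $1$.*

### 3.2 MPGNN+VNs Cannot Match A Fractional Power

For $k\ge1$, let $G_k$ be the featureless graph on $3^k$ vertices in which $k+1$ vertices form a clique and all others are isolated. We begin with the growth rates available to a virtual node.

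**Lemma 3.3.** *Let $B$ be an MPGNN+VN. Either $B(G_k)=0$ for all large $k$, or $B(G_k)\sim c\,k^a3^{bk}$ for some real $c\neq0$ and integers $a,b$.*

Our target is the number of vertices times the softmax-weighted average degree:
$$g(G)=|V|\cdot\frac{\sum_{y\in V}\deg(y)\,e^{\deg(y)}}{\sum_{y\in V}e^{\deg(y)}}.$$
The clique vertices have degree $k$, and $e<3$. Therefore
$$g(G_k)=3^k\cdot\frac{(k+1)\,k\,e^k}{(k+1)e^k+3^k-k-1}\;\sim\;k^2e^k.\tag{2}$$
This rate lies strictly between the cases $b\le0$ and $b\ge1$ of the lemma.

**Theorem 3.4.** *For every MPGNN+VN $B$, the ratio $|B(G_k)|/g(G_k)$ tends to $0$ or to $\infty$. In particular, $|B(G_k)-g(G_k)|\to\infty$ and MPGNN+VNs $\not\approx g$.*

A GPS needs one layer to find the degrees and one to attend to them.

**Lemma 3.5.** *A two-layer GPS computes $g$ exactly on all graphs.*

This completes the second direction.

**Corollary 3.6.** *MPGNN+VNs $\not\geq^{T}$ GPS for every $T\subseteq\mathbb R$ containing $1$.*

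Like the original theorem for this direction, Theorem 3.4 is stated without positional encodings. Appendix B explains what happens when they are added.

### 3.3 The Edgeless Example Follows Too

The graphs $G_k$ have unbounded degree, whereas the original example has no edges. The same induction covers that example as well. Let $G_{l,r}$ be the edgeless graph with $l$ vertices of feature $(2,1)$ and $lr$ vertices of feature $(2,2)$, and let
$$h(G_{l,r})=l\,\psi(r),\qquad \psi(r)=\frac{3+2re^{9}}{1+re^{9}}+r\,\frac{3+2re^{12}}{1+re^{12}}.$$

**Proposition 3.7.** *A one-layer GPS computes $h$ exactly. For every MPGNN+VN $B$, the error $|B-h|$ on $G_{3^k,\,k-1}$ tends to infinity with $k$.*

## 4 Conclusion

Both halves of the incomparability theorem can be read off from orders of growth. On edgeless graphs with $n$ vertices, repeated summation lets a virtual node reach $n^2$, which attention cannot. On the graphs $G_k$, exponentiation lets attention reach order $n^{1/\ln3}\log^2n$, which a virtual node cannot. The second separation uses a single head with the same query at every vertex.

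## A Uniform Separation, Proofs

**Proof of Theorem 3.1.** The input features are bounded independently of $n$. Every layer preserves this property of the vertex states, for three reasons:

- All neighborhood aggregates are $0$.
- Each row of an attention head is a convex combination of the rows of $XW_V$.
- MLPs, fixed linear maps and skip connections send bounded inputs to bounded outputs.

The aggregate in the final readout is therefore $O(n)$. The last MLP is Lipschitz, so the output is $O(n)$ too. Hence $|n^2-B(E_n)|\to\infty$. ∎

**Proof of Corollary 3.2.** Take $P\equiv1$ and one layer with $U=0$, whose virtual node uses Sum and $F(t)=t-1$. After this layer every vertex has state $|V|$, so a Sum readout returns $|V|^2$ on every graph. By Theorem 3.1 with all features equal to $1$, GPS do not express this function. ∎

**Proof of Lemma 3.3.** Call a real sequence indexed by $k$ *tame* if, for all large $k$, it equals a fixed finite sum
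$$\sum_{a,b\in\mathbb Z}c_{a,b}\,k^a3^{bk}\qquad(c_{a,b}\in\mathbb R).$$
Among the nonzero terms, the one with the largest $b$, and then the largest $a$, dominates the others. So a tame sequence is eventually zero or asymptotic to a single term $c\,k^a3^{bk}$. It suffices to show that $B(G_k)$ is tame.

Constants are tame, and so are sums and products of tame sequences. By the dominance just noted, a tame sequence $t$ eventually has constant sign. Thus $\operatorname{ReLU}(t)$ is eventually $t$ or eventually $0$, and is again tame. It follows that MLPs send tame inputs to tame outputs.

Now follow the computation of $B$, whose number of steps does not depend on $k$. We claim that every state coordinate has a common tame value $u$ on the clique and a common tame value $w$ on the isolated vertices. This holds for the input, where $u=w=1$. Aggregating such a coordinate gives the following values.

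| Aggregation over | Sum | Mean | Max |
|---|---|---|---|
| neighbors of an isolated vertex | $0$ | $0$ | $0$ |
| neighbors of a clique vertex | $ku$ | $u$ | $u$ |
| all vertices | $s:=3^kw+(k+1)(u-w)$ | $3^{-k}s$ | $w+\operatorname{ReLU}(u-w)$ |

Every entry is tame. All other steps of $B$ are MLPs and additions, which preserve tameness and act alike on all vertices. The claim follows by induction. Applying the last row to the final readout shows that $B(G_k)$ is tame. ∎

**Proof of Theorem 3.4.** By Lemma 3.3 and (2), the ratio is eventually zero or asymptotic to
$$|c|\,k^{a-2}\,(3^b/e)^k.$$
Since $1<e<3$, this tends to $0$ if $b\le0$ and to $\infty$ if $b\ge1$. In all cases $|B(G_k)-g(G_k)|\ge g(G_k)/2$ for large $k$, and $g(G_k)\to\infty$. ∎

**Proof of Lemma 3.5.** Use dimension $2$, the constant map $P\equiv(1,0)$, and two layers of the form (1).

In the first layer, take $W_O=0$ and $A(x,y)=(1,y_1)$. The state of $v$ becomes $(1,\deg(v))$.

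In the second layer, take $A=0$ and one head with $d_h=1$ and
$$W_Q=(1,0)^\top,\qquad W_K=W_V=(0,1)^\top,\qquad W_O=(1,0).$$
Every query is $1$, and the keys and values are the degrees. So every state becomes $(g(G)/|V|,\,0)$. A Sum readout of the first coordinate returns $g(G)$. ∎

**Proof of Corollary 3.6.** The graphs $G_k$ are featured over $T$. GPS express $g$ by Lemma 3.5, and MPGNN+VNs do not by Theorem 3.4. ∎

**Proof of Proposition 3.7.** Let $P$ be the identity and use (1) with $A=0$ and
$$W_Q=(1,1)^\top,\quad W_K=(2,3)^\top,\quad W_V=(2,-1)^\top,\quad W_O=(1,0).$$
The two kinds of vertices have queries $3,4$, keys $7,10$ and values $3,2$. A vertex with query $\theta$ receives
$$\frac{3le^{7\theta}+2lre^{10\theta}}{le^{7\theta}+lre^{10\theta}}=\frac{3+2re^{3\theta}}{1+re^{3\theta}}.$$
Summing over the vertices gives $h(G_{l,r})$.

Now run $B$ on $G_{3^k,\,k-1}$ for $k\ge2$, and let $u,w$ be the values of a coordinate on the two kinds of vertices. Neighborhood aggregates vanish. The global Sum, Mean and Max are
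$$3^k\big(u+(k-1)w\big),\qquad k^{-1}\big(u+(k-1)w\big),\qquad w+\operatorname{ReLU}(u-w).$$
So the induction in the proof of Lemma 3.3 shows that the output of $B$ is tame. Grouping terms by $b$, we can write $B-h$ for large $k$ as a finite sum $\sum_b q_b(k)\,3^{bk}$ with rational functions $q_b$. Here
$$q_1(k)=L(k)-\psi(k-1),$$
where $L$ is a polynomial in $k$ and $k^{-1}$.

At the real point $k=1-e^{-9}\ne0$, the function $L$ and the second summand of $\psi(k-1)$ are finite. The first summand has numerator $1$ and denominator $0$. Hence $q_1$ is not the zero function. Every nonzero rational function is asymptotic to some $c\,k^a$, so the term with the largest $b$ such that $q_b\neq0$ dominates the sum. This $b$ is at least $1$, and therefore $|B-h|\to\infty$. ∎

## B Positional Encodings

Theorem 3.1 allows arbitrary bounded encodings. The converse direction cannot allow them, for either target, because an encoding could contain the answer. It could give every vertex the number $g(G)/|V|^2$ or $h(G)/(3|V|)$, both in $[0,1]$, and Sum aggregations would recover the target. Theorem 3.4 does extend to the two standard encodings, in any fixed dimension.

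**Random-walk encodings (RWSE).** At a clique vertex of $G_k$, the return probabilities satisfy $p_0=1$ and $p_{t+1}=(1-p_t)/k$, so each is tame. At isolated vertices the encoding is constant. The induction of Lemma 3.3 therefore applies unchanged.

**Laplacian encodings (LapPE).** These depend on a choice of the first $m$ eigenvectors, and we require a network to be accurate for every valid choice. For large $k$, one valid choice consists of the indicator vectors of $m$ isolated vertices, all with eigenvalue $0$. The resulting feature vectors do not depend on $k$. In the induction, give these $m$ vertices their own tame values $z_1,\dots,z_m$. The global Sum becomes $s+\sum_i(z_i-w)$, the Mean is $3^{-k}$ times this, and the Max ranges over $m+2$ tame sequences. All three are tame, so Lemma 3.3 and Theorem 3.4 hold for this choice.
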